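# THE DIMENSION OF THE FINITE-STEP DECISION IN SAFE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a constrained policy update is linearized and its trust region is replaced by a Fisher ellipsoid, $m+1$ directions carry every trade-off between a reward and $m$ costs. We determine how many directions in policy space are needed when neither approximation is made. Fix any convex divergence, any positive radius, and any fraction $\theta\in(0,1)$ of the score image to be retained. If likelihood ratios are capped, the worst-case dimension is $2^{\widetilde\Theta(\sqrt m)}$. If they are not, it is at least $2^{\Omega(m)}$. The subexponential upper bound assumes nothing about the advantages, the current policy, or the numbers of states and actions. Neither a linear projection nor a finite portfolio of policies can attain it. For a KL radius $\delta$, bounded advantages and two equiprobable actions, we also show that score error $\delta/k$ costs $m^{\Theta(k)}$ directions when $m$ is large. Thus polynomially many directions improve the $O(\delta)$ tangent error by only a constant factor. The construction also determines, up to logarithms in the exponent, the worst-case dimension of a norming space for an $n$-dimensional subspace of $\ell_1$.

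## 1 INTRODUCTION

A safe policy update must raise the expected reward while keeping several expected costs within budget (Altman, 1999). Trust-region methods choose it from a neighborhood of the current policy, scoring each candidate with likelihood-ratio surrogates (Schulman et al., 2015; Achiam et al., 2017). The attainable reward and cost changes form the *score image* of that neighborhood. This image determines the best achievable improvement for every choice of budgets.

Anonymous (2026) showed that, in the tangent model, the span $\mathcal S_m$ of the $m+1$ natural gradients is the smallest subspace preserving the score image. That paper also bounded the finite-step error of $\mathcal S_m$ by $O(\delta)$ and computed the first direction it omits. These are expansions around radius zero. They leave open the finite-step version of the original question: *how large must a subspace be to preserve the score image of the actual trust region?*

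A covering argument suggests exponentially many directions, while the tangent theory suggests that a few corrections to $\mathcal S_m$ might suffice. For capped likelihood ratios, the answer lies strictly between the two.

We make three contributions.

- **A dimension law for all divergences.** With a ratio cap, $\exp(O(\sqrt m\log^2m))$ directions always suffice and $\exp(\Omega(\sqrt m))$ can be necessary. Without a cap, $\exp(\Omega(m))$ can be necessary. Both lower bounds are independent of the radius.
- **The price of improving on the tangent error.** For two equiprobable actions and bounded advantages, error $\delta/k$ requires $m^{\Theta(k)}$ directions. Polynomials in the advantages, whose linear part is $\mathcal S_m$, attain this.
- **Consequences beyond the surrogate.** The upper bound extends to true finite-horizon returns for small clipping ranges. The lower bound extends to softmax and Gaussian parameterizations with statewise trust regions.

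## 2 BACKGROUND

Let $\pi$ be the current policy and $\nu(s,a)=\mu(s)\pi(a|s)>0$ its distribution on a finite set of state–action pairs. Expectations and $L_1$ norms of functions refer to $\nu$. Put $n=m+1$, and collect the reward and cost advantages in $A(s,a)\in\mathbb R^n$, so that $\mathbb E[A\mid s]=0$. We call $(\nu,A)$ an *instance*.

A *step* is a function $h$ with $\mathbb E[h\mid s]=0$. It proposes the policy $\pi_h=\pi(1+h)$. The likelihood-ratio surrogates change by exactly
$$\mathsf S(h)=\mathbb E[hA]\in\mathbb R^n. \tag{1}$$
In these coordinates the Fisher metric is $\mathbb E[h^2]$, and $\mathcal S_m=\operatorname{span}\{A_1,\dots,A_n\}$.

A *penalty* is a lower semicontinuous convex function $\phi:\mathbb R\to[0,\infty]$ that vanishes at $0$, is finite near $0$, and is infinite on $(-\infty,-1)$. For $\delta>0$ it defines the compact convex trust region
$$K=\{h:\ \mathbb E[h\mid s]=0,\ \ \mathbb E\,\phi(h)\le\delta\}. \tag{2}$$
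The choice $\phi(h)=h-\log(1+h)$ gives the average of $D_{\rm KL}(\pi\|\pi_h)$ used by TRPO and CPO. Reverse KL, total variation, Hellinger and $\chi^2$ regions also have this form. So does the *clipping region* $|h|\le c$, the hard-constraint form of PPO's ratio range (Schulman et al., 2017).

The penalty is *capped* if it is infinite outside some interval $[-B,B]$. If all action probabilities are at least $\pi_{\min}$, any penalty can be capped at $B=1/\pi_{\min}$ without changing $K$.

A linear space $V$ of steps is **$\theta$-preserving** if
$$\theta\,\mathsf S(K)\subseteq \mathsf S(K\cap V). \tag{3}$$
For every choice of budgets that $\pi$ meets, such a space contains a step that satisfies all surrogate constraints exactly and achieves $\theta$ times the optimal improvement. Write $f_\lambda=\langle\lambda,A\rangle$. By separation, Eq. (3) is equivalent to
$$\max_{h\in K\cap V}\mathbb E[hf_\lambda]\ \ge\ \theta\max_{h\in K}\mathbb E[hf_\lambda]\qquad\text{for all }\lambda\in\mathbb R^n. \tag{4}$$

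Given $\phi$ and $\delta$, let $D_\theta(n)$ be the supremum over instances of the least dimension of a $\theta$-preserving space. Below, $C$ denotes absolute constants and $|\cdot|$ the Euclidean norm.

## 3 METHODOLOGY

Section 3.1 states the dimension law, and Section 3.2 describes the construction behind it. Section 3.3 treats the regime between tangent and subexponential dimension. Proofs are in Appendices A and B.

### 3.1 The finite-step decision domain

Let $b=\sup\{t:\phi(t)+\phi(-t)<\infty\}\in(0,1]$. For KL and total variation, $b=1$.

**Theorem 1 (Finite-step dimension).** *Fix a penalty $\phi$, a radius $\delta>0$ and $\theta\in(0,1)$.*

*(a) Suppose $\phi$ is capped at $B$. Choose $c>0$ with $\phi(\pm c)\le\delta$, and put $\kappa=9B/((1-\theta)c)$. Then*
$$D_\theta(n)\le\exp\!\big(C\kappa^4\sqrt n\,\log^2(2n)\big). \tag{5}$$

*(b) For every $\phi$, if $\theta\sqrt n>16$, then*
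$$D_\theta(n)\ge 2^{\theta\sqrt n/8}. \tag{6}$$
*This holds already with two equiprobable actions and advantages in $\{0,\pm1\}$.*

*(c) If $\phi$ is not capped, then*
$$D_\theta(n)\ge e^{\theta^2b^2n/8}-1. \tag{7}$$

For the clipping region $B=c$, so Eq. (5) does not depend on the clipping range. Eqs. (6) and (7) do not depend on $\delta$. Hence the tangent dimension $m+1$ is not the limit of the worst-case finite-step dimension as $\delta\downarrow0$.

The instance in part (c) has a centrally symmetric score image. For any such image, a $(1-\theta)$-net in its own norm has at most $(1+2/(1-\theta))^n$ points, and preimages of these points span a $\theta$-preserving space. Without a cap, this covering bound therefore has the right order in the exponent. With a cap, the exponent falls from $n$ to $\sqrt n$.

### 3.2 Polynomial estimation and the resampled step

We encode each trade-off $\lambda$ by a probability vector $p$ with $O(n^2)$ entries. We then construct a nearly optimal step that is a polynomial of degree $\widetilde O(\sqrt n)$ in $p$. The coefficients of this polynomial span the required space.

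Approximating the optimal response by a polynomial in $f_\lambda$ is not enough. Even after the best reweighting, $\|f_\lambda\|_\infty$ can be $n\|f_\lambda\|_1$, which leads to degree of order $n$. We instead split $f_\lambda$ into nonnegative pieces that are usually near zero, where polynomials have quadratically finer resolution.

**Proposition 1 (Polynomial estimator).** *Fix an instance and $\gamma\in(0,1]$. There are integers $M\le50n^2$ and $d\le C\gamma^{-1}\sqrt n\log(2n)$, and bounded random variables $\hat f_p(x)$ indexed by pairs $x=(s,a)$ and probability vectors $p\in\mathbb R^M$, with two properties.*

*(i) For any pairs $x_1,\dots,x_r$, independent draws, and bounded Borel $G$, the expectation $\mathbb E\,G(\hat f_p(x_1),\dots,\hat f_p(x_r))$ is a polynomial in $p$ of degree at most $rd$.*

*(ii) If $\|f_\lambda\|_1\le1$, then some $p$ satisfies $\mathbb E|\hat f_p(x)-f_\lambda(x)|\le\gamma$, where $x\sim\nu$.*

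To turn estimates into a step, fix a multiplier $\beta>0$. At state $s$, draw $a_1,\dots,a_r$ independently from $\pi(\cdot|s)$ and estimate each independently. Let $Y$ be the minimum-norm solution of
$$\max_{y\in\mathbb R^r:\ \sum_iy_i=0}\ \sum_{i=1}^r\Big(y_i\,\hat f_p(s,a_i)-\frac\beta\delta\,\phi(y_i)\Big). \tag{8}$$
With $I$ an independent uniform index, set
$$h_{\beta,p}(s,a)=\mathbb E[\,Y_I\mid s,\ a_I=a\,]. \tag{9}$$
This step is exactly centered and polynomial in $p$. The cap allows $r$ to be independent of $n$ and of the number of actions. The space in Theorem 1(a) is spanned by these steps, with $\beta$ on a finite grid.

Using only the sign of the estimate gives a statement about normed spaces.

**Corollary 1 (Norming subspaces of $\ell_1$).** *For every $N$, every $n$-dimensional $F\subseteq\ell_1^N$ and every $\varepsilon\in(0,1)$, there is $V\subseteq\ell_\infty^N$ with*
$$\dim V\le e^{C\varepsilon^{-1}\sqrt n\log^2(2n)},\qquad \max_{h\in V,\ \|h\|_\infty\le1}\langle h,f\rangle\ge(1-\varepsilon)\|f\|_1\quad\text{for all }f\in F.$$
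*For fixed $\varepsilon$, some spaces $F$ require $\dim V\ge 2^{\Omega(\sqrt n)}$.*

### 3.3 The price of improving on the tangent error

Now suppose $|A_i|\le1$ everywhere. Say that $V$ has *error at most $e$* if
$$\mathsf S(K)\subseteq\mathsf S(K\cap V)+[-e,e]^n.$$
Corollary 2 of Anonymous (2026) gives a comparator of this kind, with error $O(\delta)$, for $\mathcal S_m$ in the Fisher ball.

**Theorem 2 (Error versus dimension).** *Let $K$ be the KL region with $\phi(h)=h-\log(1+h)$ and $0<\delta\le1/2$. Consider instances with two equiprobable actions per state and $|A_i|\le1$. Let $k$ be a positive integer.*

*(a) The odd polynomials in $A$ of degree at most $40k+1$ have error at most $\delta/k$. Their dimension is at most $(n+1)^{41k}$.*

*(b) If $k>64$ and $n\ge k^4/\delta^2$, there is an instance on which every space with error at most $\delta/k$ has dimension at least $n^{k/128}$.*

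In particular, for each fixed exponent $j$ and all large $n$, spaces of dimension $n^j$ have worst-case error $\Omega(\delta/j)$. An $O(\delta^{3/2})$ gap, as Anonymous (2026) obtained for a fixed regular instance, cannot hold uniformly in $m$ with polynomially many directions.

## 4 CONSEQUENCES

We address three questions. **Q1:** does the upper bound apply to true returns? **Q2:** does the lower bound survive a change of parameterization? **Q3:** could a simpler reduction achieve the same dimension?

### 4.1 True returns

Consider a finite MDP of horizon $T$, with time included in the state. Let $\nu$ be the average occupancy of $\pi$ and $A$ its true advantages. Let $\Delta(h)\in\mathbb R^n$ be the change in expected total reward and costs from $\pi$ to $\pi_h$.

**Corollary 2 (True-return preservation).** *Let $K$ be the clipping region $|h|\le c$, and suppose $\zeta=(1+c)^T-1<\theta$. Every $\theta$-preserving space $V$, including that of Theorem 1(a), satisfies*
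$$\frac{\theta-\zeta}{1+\zeta}\,\Delta(K)\subseteq\Delta(K\cap V).$$

Thus, when $cT$ is small, one space of dimension $2^{\widetilde O(\sqrt m)}$ serves all budgets met by $\pi$. It contains an exactly safe policy with nearly the best safe improvement in $K$.

### 4.2 Other parameterizations

The *cube instance* has uniform states $s\in\{\pm1\}^n$, uniform actions $a\in\{\pm1\}$, and $A(s,a)=as$. Its steps are $h(s,a)=a\,u(s)$, with score $\mathbb E[u(s)s]$.

**Corollary 3 (Nonlinear links).** *Let $\psi:[-1,1]\to[-1,1]$ be continuous, with $\psi(\pm1)=\pm c$ and $c>0$. Give each parameter $v:\{\pm1\}^n\to[-1,1]$ the score $\mathbb E[\psi(v(s))s]$. If the parameters lying in a linear space $V$ attain $\theta$ times every such score, then $\log\dim V=\Omega_{\psi,\theta}(\sqrt n)$.*

This covers softmax logits under ratio clipping. It also covers Gaussian means under a statewise KL bound, with advantages $s\operatorname{sign}(a)$.

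The statewise bound matters here. Nonlinear families can be much smaller: exponential tilting solves the reverse-KL surrogate problem with only $m+1$ parameters (Peters et al., 2010; Zhang et al., 2020).

###4.3 Projections and portfolios

The tangent reduction is proved by a linear projection. Another natural reduction keeps a finite portfolio of policies and mixes them. Both are exponentially worse than the space of Theorem 1(a).

**Proposition 2 (Limits of simpler reductions).** *Consider the cube instance with a clipping region $K$.*

*(a) Every linear map $\Pi$ with $\Pi K\subseteq K$ and $\mathsf S\Pi=\theta\mathsf S$ has rank at least $\frac\theta4e^{\theta^2n/8}$.*

*(b) If $h_1,\dots,h_N\in K$ and $\theta\mathsf S(K)\subseteq\operatorname{conv}\{\mathsf S(h_j)\}$, then $N\ge e^{\theta^2n/8}$.*

## 5 CONCLUSION

The score image has a lossless domain of dimension $m+1$ at tangent order. At any positive radius, preserving a fixed fraction of it requires $2^{\widetilde\Theta(\sqrt m)}$ directions in the worst case with capped ratios, and at least $2^{\Omega(m)}$ without a cap.

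These results concern representing all trade-offs at once. They do not give a faster solver for one fixed set of budgets. A factor $\log^2m$ remains between the exponents in the capped case, and the dependence on $\kappa$ in Eq. (5) has not been optimized.

## A GEOMETRIC DERIVATIONS

### A.1 Encoding a trade-off

We may assume that the vectors $A(x)$ span $\mathbb R^n$, since otherwise we can decrease $n$. Pairs with $A(x)=0$ receive the estimate $0$ and are omitted from the sums below.

We first pass to the position of Lewis (1978). The function $W\mapsto\sum_x\nu(x)|WA(x)|$ is a norm on matrices, so it attains a minimum on $\{\det W=1\}$. At a minimizer, put
$$w_x=\nu(x)|WA(x)|,\qquad u_x=WA(x)/|WA(x)|.$$
Differentiating along $e^{tX}W$ gives $\sum_xw_xu_x^\top Xu_x=0$ for every traceless $X$. Hence $\sum_xw_xu_xu_x^\top$ is a multiple of the identity.

Rescale $W$ and replace $A$ by $WA$, which leaves the family $\{f_\lambda\}$ unchanged. Then
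$$\sum_xw_xu_xu_x^\top=\mathrm{Id},\qquad\sum_xw_x=n,\qquad\|f_\lambda\|_1=\sum_xw_x|\langle\lambda,u_x\rangle|\ge|\lambda|. \tag{A.1}$$
The inequality follows from $|\lambda|^2=\sum_xw_x\langle\lambda,u_x\rangle^2\le|\lambda|\,\|f_\lambda\|_1$.

**Lemma 1.** *There are $M=50n^2$ vectors $v_j$ with $|v_j|\le4$ whose convex hull contains $\{\lambda:\|f_\lambda\|_1\le1\}$.*

*Proof.* Draw $N=25n^2$ independent vectors $U_j$, each equal to $u_x$ with probability $w_x/n$. The matrix $\Gamma=\frac nN\sum_jU_jU_j^\top$ satisfies $\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le n^2/N$. Therefore $\|\Gamma-\mathrm{Id}\|\le1/2$ except with probability at most $4/25$.

Next let
$$Z=\sup_{|\lambda|\le1}\Big(\frac nN\sum_j|\langle\lambda,U_j\rangle|-\|f_\lambda\|_1\Big)\ge0.$$
Symmetrization with independent signs $\epsilon_j$, followed by the contraction inequality, gives
$$\mathbb EZ\le\frac{2n}N\,\mathbb E\Big|\sum_j\epsilon_jU_j\Big|\le\frac{2n}{\sqrt N}=\frac25.$$
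By Markov's inequality, some sample has both $Z\le1$ and $\|\Gamma^{-1}\|\le2$. Fix that sample.

If $\|f_\lambda\|_1\le1$, then $|\lambda|\le1$, so the numbers $c_j=\frac nN\langle\lambda,U_j\rangle$ satisfy $\sum_j|c_j|\le2$. Also $\lambda=\sum_jc_j\Gamma^{-1}U_j$. The vectors $\pm2\Gamma^{-1}U_j$ have the required properties. ∎

### A.2 The polynomial estimator

For an integer $k\ge1$, the Fejér–Korovkin density on the circle is proportional to
$$\Big|\sum_{j=0}^k\sin\Big(\frac{(j+1)\pi}{k+2}\Big)e^{ij\xi}\Big|^2.$$
It is an even trigonometric polynomial of degree $k$. A variable $\xi$ with this density satisfies $\mathbb E\cos\xi=\cos\frac\pi{k+2}$, and hence
$$\mathbb E(1-\cos\xi)\le5/k^2,\qquad\mathbb E\sin^2\xi\le10/k^2. \tag{A.2}$$

Given $t=(1-\cos\alpha)/2$ with $\alpha\in[0,\pi]$, define $\hat t=(1-\cos(\alpha+\xi))/2$. For bounded Borel $G$, the expectation $\mathbb EG(\hat t)$ is a convolution of an even function with the density. It is an even trigonometric polynomial in $\alpha$ of degree at most $k$, and thus a polynomial in $t$ of degree at most $k$. For several independent estimates, the same holds in each variable.

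The addition formula gives
$$\hat t-t=\sqrt{t(1-t)}\,\sin\xi+\tfrac12\cos\alpha\,(1-\cos\xi). \tag{A.3}$$
The first term has mean zero and variance at most $10t/k^2$. The second has expected absolute value at most $5/(2k^2)$.

*Proof of Proposition 1.* Take $v_1,\dots,v_M$ from Lemma 1. Set
$$k=\lceil25\sqrt n/\gamma\rceil,\qquad L=\lceil\tfrac12\log_2n\rceil,\qquad\tau_l=4\cdot2^{-l}\quad(0\le l\le L).$$

Fix a pair $x$, and write $b_j=\langle v_j,u_x\rangle\in[-4,4]$. Assign $j$ to the class $(l,\pm)$ given by the sign of $b_j$ and the largest $l\le L$ with $|b_j|\le\tau_l$. If $l<L$, then $\tau_l<2|b_j|$. Moreover $\tau_L^2\le16/n$. So in every class,
$$\tau_l|b_j|\le2b_j^2+16/n.$$

For a probability vector $p$, define
$$t_{l,\pm}=\sum_{j\in(l,\pm)}p_j\frac{|b_j|}{\tau_l}\in[0,1],\qquad\hat f_p(x)=|A(x)|\sum_{l=0}^L\tau_l\big(\hat t_{l,+}-\hat t_{l,-}\big),$$
using independent estimates. Each $t_{l,\pm}$ is linear in $p$. This proves (i) with $d=2(L+1)k$.

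For (ii), choose $p$ with $\lambda=\sum_jp_jv_j$. Then $f_\lambda(x)=|A(x)|\sum_l\tau_l(t_{l,+}-t_{l,-})$. With $\sigma_x^2=\sum_jp_j\langle v_j,u_x\rangle^2$, we have
$$\sum_{l,\pm}\tau_l^2\,t_{l,\pm}\le2\sigma_x^2+\frac{16}n,\qquad\sum_{l,\pm}\tau_l\le16.$$
Add the variances of the first terms in Eq. (A.3), and the absolute values of the second terms. This gives
$$\mathbb E|\hat f_p(x)-f_\lambda(x)|\le|A(x)|\Big(\frac{\sqrt{10}}k\sqrt{2\sigma_x^2+16/n}+\frac{40}{k^2}\Big). \tag{A.4}$$

By Eq. (A.1), for every $p$,
$$\sum_xw_x\sigma_x^2=\sum_jp_j|v_j|^2\le16.$$
Average Eq. (A.4) over $\nu$, and apply Cauchy–Schwarz with $\sum_xw_x=n$. The resulting error is at most
$$\frac{\sqrt{480n}}k+\frac{40n}{k^2}\le0.88\gamma+0.064\gamma^2\le\gamma.\qquad∎$$

Since $|f|-f\operatorname{sign}\hat f\le2|\hat f-f|$, the functions $x\mapsto\mathbb E\operatorname{sign}\hat f_p(x)$ with $\gamma=\varepsilon/2$ prove the upper bound in Corollary 1. They span a space of dimension at most $(M+1)^d$. The proof above did not use that $A$ is centered, so it applies to every subspace of $\ell_1^N$.

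### A.3 The capped upper bound

*Proof of Theorem 1(a).* Put $\varepsilon=(1-\theta)/9$, so that $\kappa=B/(\varepsilon c)$. Use Eqs. (8)–(9) with
$$r=\lceil\kappa^3\rceil,\qquad\gamma=\frac1{2\kappa},\qquad\beta\in\mathcal G=\{j\varepsilon c:\ 1\le j\le\lceil\kappa\rceil\}.$$
The maximizers in Eq. (8) form a nonempty compact convex subset of $[-B,B]^r$. The minimum-norm maximizer is Borel in the estimates, being the pointwise limit of quadratically regularized maximizers.

Let $V$ be the span of all $h_{\beta,p}$. These are steps because $\sum_iY_i=0$. By Proposition 1(i), each map $p\mapsto h_{\beta,p}$ is a polynomial of degree at most $rd$. Therefore
$$\dim V\le\lceil\kappa\rceil(M+1)^{rd},$$
which is within the bound in Eq. (5).

It remains to verify Eq. (4). Fix $f=f_\lambda$ with $\|f\|_1=1$. Let $h^*$ maximize $\mathbb E[hf]$ over $K$, with value $\sigma$. The step $\frac c2(\operatorname{sign}f-\mathbb E[\operatorname{sign}f\mid s])$ is bounded by $c$ and so lies in $K$. Since $f$ is centered,
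$$c/2\le\sigma\le B. \tag{A.5}$$

*A comparison solution on the sample.* Write $f_i=f(s,a_i)$, $h_i^*=h^*(s,a_i)$ and $\bar h=\frac1r\sum_ih_i^*$. Let $\mathcal E$ be the event $|\bar h|>\varepsilon c$. Set $Y^*=0$ on $\mathcal E$, and $Y_i^*=(1-\varepsilon)(h_i^*-\bar h)$ otherwise. Then $\sum_iY_i^*=0$.

Outside $\mathcal E$, the value $Y_i^*$ is a convex combination of $h_i^*$ and a number in $[-c,c]$, with weights $1-\varepsilon$ and $\varepsilon$. Consequently,
$$|Y_i^*|\le B,\qquad\mathbb E\phi(Y_I^*)\le(1-\varepsilon)\,\mathbb E\phi(h^*)+\varepsilon\delta\le\delta.$$

Because $h^*$ is centered, $\mathbb E[\bar h^2\mid s,a_i]\le B^2/r$. Thus $\Pr(\mathcal E\mid s,a_i)\le\kappa^2/r\le1/\kappa$. Using $|Y_i^*-(1-\varepsilon)h_i^*|\le\varepsilon c+B\mathbf 1_{\mathcal E}$ and $B/\kappa=\varepsilon c$, we obtain
$$\mathbb E[Y_I^*f_I]\ge(1-\varepsilon)\sigma-2\varepsilon c.$$

*Replacing advantages by estimates.* Take $p$ from Proposition 1(ii), and write $\Phi(h)=\mathbb E\phi(h)/\delta$. Eq. (9) and Jensen's inequality give
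$$\mathbb E[h_{\beta,p}f]=\mathbb E[Y_If_I],\qquad\Phi(h_{\beta,p})\le\mathbb E\phi(Y_I)/\delta.$$
The vector $Y$ does at least as well as $Y^*$ in Eq. (8), and both are bounded by $B$. Passing from the estimates to the true $f_i$ therefore costs at most $2B\gamma=\varepsilon c$ per coordinate in expectation. For every $\beta\in\mathcal G$,
$$\mathbb E[h_{\beta,p}f]-\beta\,\Phi(h_{\beta,p})\ge(1-\varepsilon)\sigma-3\varepsilon c-\beta. \tag{A.6}$$

*Meeting the radius exactly.* Let $v=\max\{\mathbb E[hf]:h\in V,\ \Phi(h)\le1\}$. Since $\Phi(0)=0$, Slater's condition gives a multiplier $\beta_0\ge0$ such that
$$v\ge\mathbb E[hf]-\beta_0(\Phi(h)-1)\qquad\text{for all }h\in V\text{ with }\Phi(h)<\infty.$$
Taking $h=0$ shows $\beta_0\le v\le B$. So some $\beta\in\mathcal G$ lies in $[\beta_0,\beta_0+\varepsilon c]$. Now take $h=h_{\beta,p}$, and use $\Phi\ge0$ with Eqs. (A.5)–(A.6):
$$v\ge(1-\varepsilon)\sigma-4\varepsilon c\ge(1-9\varepsilon)\sigma=\theta\sigma.\qquad∎$$

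### A.4 The upper bound at error $\delta/k$

**Lemma 2.** *Let $R>0$ be even and $1$-Lipschitz on $[-1,1]$. For every integer $j\ge1$, there is an even polynomial $Q$ of degree at most $j$ with*
$$\frac1{R+20/j}\le Q\le\frac1R.$$

*Proof.* For $g=\cos\alpha$, let $\hat g=\cos(\alpha+\xi)$, where $\xi$ has the density of degree $j$ from Appendix A.2. Put $\tau=10/j$. Since $|\hat g-g|\le|e^{i\xi}-1|$, Eq. (A.2) gives $\mathbb E(\hat g-g)^2\le\tau^2/10$ and $\mathbb E|\hat g-g|\le\tau/3$.

Write $W=R(g)+\tau$ and $\widehat W=R(\hat g)+\tau$, and let $Q(g)=\mathbb E[1/\widehat W]$. This is an even polynomial of degree at most $j$. Jensen's inequality gives $Q\ge1/(R+2\tau)$. Since $\widehat W\ge\tau$, we also have
$$Q=\frac1W+\frac{\mathbb E(W-\widehat W)}{W^2}+\mathbb E\frac{(W-\widehat W)^2}{W^2\widehat W}\le\frac1W+\frac\tau{W^2}\le\frac1{W-\tau}=\frac1R.\qquad∎$$

*Proof of Theorem 2(a).* Label the actions $\pm1$, and write $h(s,a)=a\,u(s)$. The trust region becomes $\mathbb E[-\frac12\log(1-u^2)]\le\delta$, which implies $\mathbb Eu^2\le2\delta$.

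Fix $\lambda$ with $\|\lambda\|_1\le1$, and put $g(s)=f_\lambda(s,1)\in[-1,1]$. By separation, it suffices to come within $\delta/k$ of the maximum of $\mathbb E[gu]$. We may assume $g\not\equiv0$.

The maximizer satisfies $g=\beta u^*/(1-u^{*2})$ for some $\beta>0$. Equivalently,
$$u^*=\frac g{R(g)},\qquad R(g)=\frac{\beta+\sqrt{\beta^2+4g^2}}2.$$
The function $R$ is positive, even and $1$-Lipschitz. Apply Lemma 2 with $j=40k$, and set $u=gQ(g)$. The corresponding step is an odd polynomial in $A$ of degree at most $40k+1$. It is feasible because $|u|\le|u^*|$. Its loss is
$$\mathbb E\Big[g^2\Big(\frac1R-Q\Big)\Big]\le\frac1{2k}\,\mathbb E\frac{g^2}{R^2}=\frac{\mathbb Eu^{*2}}{2k}\le\frac\delta k.\qquad∎$$

### A.5 True returns

*Proof of Corollary 2.* Let $\omega_h(s)$ be the ratio of the probabilities of reaching $s$ under $\pi_h$ and under $\pi$. Multiplying likelihood ratios along a trajectory gives $|\omega_h-1|\le\zeta$ for $h\in K$. The performance-difference identity (Kakade & Langford, 2002) reads
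$$\Delta(h)=T\,\mathsf S(\omega_hh).$$

Let $P=\mathsf S(K)$, a centrally symmetric polytope. Since $\omega_h$ depends only on the state, $(\omega_h-1)h\in\zeta K$. Hence $\Delta(K)\subseteq(1+\zeta)TP$.

Triangulate $\theta P$, lift its vertices to $K\cap V$, and interpolate linearly. This gives a continuous map $H:\theta P\to K\cap V$ with $\mathsf S(H(y))=y$. For $y_0\in(\theta-\zeta)P$, the continuous map
$$y\mapsto y_0-\mathsf S\big((\omega_{H(y)}-1)H(y)\big)$$
sends $\theta P$ into itself. Brouwer's theorem gives a fixed point $y$, at which $\Delta(H(y))=Ty_0$. Thus $(\theta-\zeta)TP\subseteq\Delta(K\cap V)$. The two inclusions prove the claim. ∎

## B LOWER BOUNDS

### B.1 Bounded functions in a small space

Let $s$ be uniform on $\{\pm1\}^n$. Independently, let $z$ have independent coordinates, each equal to $0$ with probability $1-q$ and to each of $\pm1$ with probability $q/2$.

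If $qn\ge1$, then $\langle z,s\rangle$ has second moment $qn$ and fourth moment at most $4(qn)^2$. Hölder's inequality gives
$$\mathbb E|\langle z,s\rangle|\ge\sqrt{qn}/2. \tag{B.1}$$

**Lemma 3.** *If the functions $u_z:\{\pm1\}^n\to[-1,1]$ lie in a space of dimension $D\ge1$, then*
$$\mathbb E[u_z(s)\langle z,s\rangle]\le4\max\Big\{1,\ \frac{\log D}{\log(4/q)}\Big\}.$$

*Proof.* For $J\subseteq\{1,\dots,n\}$, write $s_J=\prod_{i\in J}s_i$, and define $z_J$ likewise. Put $c_J=\mathbb E[u_z(s)z_Js_J]$ and
$$F(t)=\mathbb E\Big[u_z(s)\prod_i(1+tz_is_i)\Big]=\sum_Jc_Jt^{|J|}.$$
For $t\in[-1,1]$ the product is a probability density, so $|F(t)|\le1$. The quantity to be bounded is $F'(0)$.

The kernel $u_z(s)$ defines an operator from $L_2(s)$ to $L_2(z)$. It has rank at most $D$ and Hilbert–Schmidt norm at most $1$, so its trace norm is at most $\sqrt D$. The systems $\{s_J\}$ and $\{q^{-|J|/2}z_J\}$ are orthonormal. Therefore
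$$\sum_Jq^{-|J|/2}|c_J|\le\sqrt D.$$

Let $k=\max\{1,\lfloor\log D/\log(4/q)\rfloor\}$. On $[-\frac12,\frac12]$, the terms of $F$ of degree above $k$ contribute at most $(q/4)^{(k+1)/2}\sqrt D\le1$. The remaining polynomial has degree at most $k$ and is bounded by $2$ on this interval. Bernstein's inequality bounds its derivative at $0$ by $4k$, and that derivative is $F'(0)$. ∎

### B.2 Two actions

*Proof of Theorem 1(b).* Give the cube instance total probability $\varrho>0$, and place the remaining probability on a state with $A=0$. Choose $\varrho$ so that $\varrho\,\phi(\pm b/2)\le\delta$. Take $q=1$.

The step with $u=\frac b2\operatorname{sign}\langle z,s\rangle$ on the cube, and zero elsewhere, lies in $K$. Every step in $K$ has $|u|\le b$. By Eq. (B.1), a $\theta$-preserving space contains steps $u_z$ with
$$\mathbb E\Big[\frac{u_z(s)}b\,\langle z,s\rangle\Big]\ge\frac{\theta\sqrt n}4>4.$$
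Lemma 3 gives $\theta\sqrt n/4\le2\log_2D$. ∎

For the lower bound in Corollary 1, take $F=\{s\mapsto\langle\lambda,s\rangle\}$. Eq. (B.1) and Lemma 3 give $(1-\varepsilon)\sqrt n/2\le\max\{4,2\log_2\dim V\}$.

*Proof of Theorem 2(b).* Use the cube instance with $qn=k^2/(16\delta)$. The hypotheses give $1\le qn\le\sqrt n$.

The step $u=\sqrt\delta\operatorname{sign}\langle z,s\rangle$ is feasible, because $-\frac12\log(1-\delta)\le\delta$. A space with error at most $\delta/k$ therefore contains functions $|u_z|\le1$ with
$$\mathbb E[u_z(s)\langle z,s\rangle]\ge\frac{\sqrt{\delta qn}}2-\frac\delta k\,\mathbb E\|z\|_1=\frac k8-\frac k{16}>4.$$
Lemma 3 gives $\log D\ge\frac k{64}\log(4/q)\ge\frac k{128}\log n$. ∎

*Proof of Corollary 3.* Take $q=1$, and let $v_z\in V$ attain $\theta$ times the score of $\operatorname{sign}\langle z,s\rangle$. Choose a polynomial $Q$ within $\theta c/2$ of $\psi$ on $[-1,1]$.

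The functions $u_z=Q(v_z)/2$ are bounded by $1$ and satisfy $\mathbb E[u_z(s)\langle z,s\rangle]\ge\theta c\sqrt n/8$. They lie in a space of dimension at most $(\dim V+1)^{\deg Q}$. Since $\deg Q$ depends only on $\psi$ and $\theta$, Lemma 3 proves the claim. ∎

### B.3 Exponential bounds

Every $D$-dimensional subspace of $L_1$ has an Auerbach basis $e_1,\dots,e_D$. These are unit vectors such that every element of the unit ball has coefficients in $[-1,1]$. Hence that unit ball is bounded pointwise by the *envelope* $w=\sum_i|e_i|$, and $\mathbb Ew=D$.

*Proof of Theorem 1(c).* An uncapped penalty is finite on $[-b/2,\infty)$. Take one state of probability $\varrho$, with uniform actions $a\in\{\pm1\}^n$ and $A=a$. Put the remaining probability on a state with $A=0$. Expectations below are conditional on the first state.

For sufficiently small $\varrho$, all steps $\frac b2(2^n\mathbf 1_{a=z}-1)$ with $z\in\{\pm1\}^n$ lie in $K$. Put $t=\theta b/2$. A $\theta$-preserving space $V$ then contains steps $h_z$ such that $\rho_z=1+h_z$ is a density with $\mathbb E[\rho_za]=tz$.

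These densities lie in $V+\mathbb R1$, so they have an envelope $w$ with $\mathbb Ew\le\dim V+1$. By Jensen's inequality,
$$e^{t^2n}\le\mathbb E\big[\rho_ze^{t\langle z,a\rangle}\big]\le\mathbb E\big[we^{t\langle z,a\rangle}\big].$$
Averaging over uniform $z$ bounds the right side by $(\dim V+1)e^{t^2n/2}$. This proves Eq. (7). ∎

*Proof of Proposition 2.* (a) Write $\Pi u(s)=\mathbb E_{s'}[\Pi(s,s')u(s')]$. The condition $\Pi K\subseteq K$ says that every row $\Pi(s,\cdot)$ has $L_1$ norm at most $1$. The rows therefore have an envelope of mass $D=\operatorname{rank}\Pi$.

Apply $\mathsf S\Pi=\theta\mathsf S$ to the coordinate functions, and split according to whether $|\langle s,s'\rangle|\le\theta n/2$. Hoeffding's inequality gives
$$\theta n=\mathbb E[\Pi(s,s')\langle s,s'\rangle]\le\frac{\theta n}2+2nD\,e^{-\theta^2n/8}.$$

(b) Bessel's inequality gives $|\mathsf S(h_j)|\le c$. For uniform $z\in\{\pm1\}^n$, Eq. (B.1) and the sub-Gaussian maximal inequality give
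$$\frac{\theta c\sqrt n}2\le\mathbb E\max_j\langle z,\mathsf S(h_j)\rangle\le c\sqrt{2\log N}.\qquad∎$$

## C RELATED WORK

**Subspaces for constrained updates.** The CPO step lies in the span of the reward and cost natural gradients (Achiam et al., 2017), and Lim & Yoo (2026) use this span to handle many constraints. The score-image formulation and the minimality of this span are due to Anonymous (2026). These reductions use the Fisher ellipsoid. Mutti et al. (2022) compress a policy class into a finite set of representatives, whereas we measure linear dimension.

**Geometry of $L_1$.** Appendix A.1 uses Lewis's position and the sampling method of Schechtman (1987) and Bourgain et al. (1989). Sampling reduces the number of coordinates needed to *evaluate* a norm. Corollary 1 instead requires norming functionals that are bounded on all the original coordinates. To our knowledge, the best previous general bound for this problem was the covering bound $e^{O(n)}$. The version with a linear operator is the uniform approximation property, studied by Figiel et al. (1988) and Bourgain (1992). Proposition 2(a) is an instance of the exponential lower bounds known in that setting.

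**Polynomial estimation.** The smoothing in Eq. (A.3) is classical, and it is the polynomial counterpart of amplitude estimation (Brassard et al., 2002; Beals et al., 2001). Splitting a random variable by sign and magnitude to obtain variance-dependent error comes from quantum mean estimation (Heinrich, 2002; Montanaro, 2015). Our contribution is the encoding under which the average variance is small for every trade-off, and its conversion into steps that obey an arbitrary capped divergence. Lemma 2 is a version of the reciprocal approximation theorem of Leviatan et al. (1989).

**Rank and degree.** Lemma 3 adapts the passage from trace norm to polynomial degree developed by Razborov (2003) and Sherstov (2011). In our setting the matrix is bounded pointwise and is required to correlate with the target only on average.
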